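# Gaussian Process Posteriors Are Limits of Relaxed Linear PDE Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed Gaussian process (GP) regression rests on a theorem of Pförtner et al. about observations made through a bounded operator with values in $\mathbb R^n$. Later work admits function-valued observations, but the resulting posterior can be discontinuous in the data, and it is then unclear whether enforcing the equation up to a small tolerance approximates it. We prove that it does. For observations in any separable Banach space, the prior conditioned on a residual of norm at most $\delta$ converges to the GP posterior in Wasserstein distance, in mean over the data and with an explicit error bound. For Hilbert norms it converges for every datum that satisfies a Picard condition, hence almost surely. For the supremum norm we construct a prior for which it diverges almost surely. Quadratic penalties and non-nested collocation with tolerances have the same limit. The operator only has to be bounded on some set of paths of positive probability, a condition that is also necessary for its measurability.

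## 1 Introduction

Gaussian processes are a common way to attach uncertainty to the solution of a partial differential equation (PDE). One places a GP prior on the unknown function, treats the equation as data, and conditions. For linear equations the result is again a GP, and suitable priors reproduce many classical solvers in its mean (Pförtner et al., 2022).

**Inference from linear observations.** The basis of this approach is Theorem 1 of Pförtner et al. (2022). It concerns a GP $f$ in a separable Banach space of functions and an observation $Y=\mathcal Lf+\epsilon$, where $\mathcal L$ is a bounded linear operator into $\mathbb R^n$ and $\epsilon$ is Gaussian noise. The theorem identifies the law of $f$ given $Y=y$ as a GP with explicit moments. A PDE, however, equates two functions, so its natural observation space is infinite-dimensional.

**Challenges of function-valued observations.** A Gaussian conditional distribution still exists in this setting (Tarieladze and Vakhania, 2007; Steinwart, 2024). Three difficulties remain.

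- **(C1) Null sets.** A conditional distribution is determined only for almost every $y$, whereas a PDE comes with one given right-hand side.
- **(C2) Discontinuity.** The posterior mean can be an unbounded function of $y$, and then no continuous version of the posterior exists (LaGatta, 2010). A path with a tiny residual may lie far from every solution.
- **(C3) Relaxation.** In practice the equation is enforced approximately, by a tolerance, a penalty or a discretization. Different choices might have different limits, as in the Borel–Kolmogorov paradox.

**Conditioning as a limit.** We address all three by studying

$$
\lim_{\delta\downarrow0}\ \operatorname{Law}\big(f\ \big|\ \|Y-y\|\le\delta\big).\tag{1.1}
$$

Each term conditions on an event of positive probability, so no choice of version is involved. In finite dimensions, the differentiation theorem for measures identifies such limits with conditional distributions. That theorem is false for Gaussian measures on Hilbert space (Preiss, 1981), so a different argument is needed.

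**Contribution.** We extend the theorem of Pförtner et al. to every measurable linear operator with values in a separable Banach space, and show that its posterior is the limit (1.1) (Proposition 4.1 and Theorem 1). We assume neither continuity of the posterior mean nor any decay rate of the covariance. Convergence holds in mean over the data for every norm, and on an explicit set of full measure for Hilbert norms. The almost sure statement fails for general norms (Theorem 2), and the error bound has the optimal order for Matérn priors on the torus (Proposition 3.2). Other convex relaxations have the same limit (Corollary 1). The main tool is a dimension-free convex-order bound on the error of a relaxed posterior (Lemma B.3).

## 2 Background

All Banach spaces are real. We write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, $|\cdot|$ for Euclidean and $\ell^2$ norms, and $W_p$ for the $p$-Wasserstein distance.

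### 2.1 Gaussian Processes as Random Functions

A reproducing kernel Banach space (RKBS) is a Banach space of functions with continuous point evaluations. Let $g$ be a centered Gaussian random variable in a separable RKBS $\mathbb B$, with covariance function $k$. Let $\mathcal G(g)$ be the closure of $\{l(g):l\in\mathbb B'\}$ in $L^2$. We use three standard facts (Bogachev, 1998, Chapters 2 and 3).

- **(G1)** For $p<\infty$ we have $\|g\|_{L^p}\le C_p\|g\|_{L^2}<\infty$. This holds in any separable Banach space.
- **(G2)** The map $\eta\mapsto\mathbb E[\eta g]$ is an isometry from $\mathcal G(g)$ onto the reproducing kernel Hilbert space $\mathbb H_k$. For $h\in\mathbb H_k$, the laws of $g$ and $g+h$ are equivalent.
- **(G3)** Suppose $l$ is linear on a Borel subspace of full measure and is measurable for the completed law of $g$. Then there are $l_j\in\mathbb B'$ with $l_j(g)\to l(g)$ almost surely and in $L^2$.

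### 2.2 Log-Concave Perturbations

Reweighting a Gaussian measure by a log-concave function cannot increase its spread.

**Theorem 2.1** (Hargé, 2004, Theorem 1.1). *Let $\pi$ be a probability measure with a log-concave density with respect to $\gamma_d$, and let $t$ be its mean. Then $\int\Phi(x-t)\,\pi(dx)\le\int\Phi\,d\gamma_d$ for every convex $\Phi$ of polynomial growth.*

## 3 Conditioning on an Entire Linear PDE

A linear boundary value problem can be written as $\mathcal Lu=y$. Here $\mathcal L$ stacks the differential and boundary operators, and $y$ stacks the source and boundary data in a Banach space $\mathbb Y$. The problem may be underdetermined or ill-posed. Let $f$ be a GP prior for $u$, let $Y=\mathcal Lf+\epsilon$, and let $P_Y$ be the law of $Y$.

### 3.1 Relaxing the Constraint

**Definition 3.1.** A *tolerance* is an even, log-concave, upper semicontinuous function $w:\mathbb Y\to[0,1]$ that is bounded away from zero near the origin. For $y$ in the support of $P_Y$, set

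$$
dP^y_w=\frac{w(Y-y)}{\mathbb E\,w(Y-y)}\,dP .
$$

We write $\mathbb E_w^y$ for expectation under $P_w^y$. The *relaxed posterior* $\Pi^y_w$ is the law of $f$ under $P_w^y$.

**Example 1 (Residual bounds and penalties).** The indicator of the closed ball of radius $\delta$ gives the law in (1.1), which we denote by $\Pi^y_\delta$. The tolerance $\exp(-\beta\|z\|^2)$ gives a quadratic penalty on the residual.

**Example 2 (Collocation with a tolerance).** Let $\mathbb Y=C(\overline D)$ for a bounded domain $D$, and let $X_j\subset\overline D$ be finite. The indicator of

$$
K_j=\{z:|z(x)|\le\delta_j\text{ for all }x\in X_j\},\qquad \delta_j>0,
$$

is a tolerance. Suppose that $\delta_j$ and the fill distance of $X_j$ tend to zero. Then a sequence $z_j\in K_j$ can accumulate only at $0$, so Corollary 1 applies. The sets $X_j$ need not be nested.

### 3.2 Case Study: Recovering Derivatives from an $L^2$ Residual

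Consider $\mathcal L=1-\Delta$ on the torus $\mathbb T^d$, with orthonormal eigenfunctions $\varphi_i$ and nondecreasing eigenvalues $\eta_i\asymp i^{2/d}$. Take the periodic Matérn prior

$$
f=\sum_i\eta_i^{-(\nu+d/2)/2}\,\xi_i\varphi_i,\qquad \xi_i\ \text{independent standard normal},
$$

as a random element of $H^s$, where $\max(2,d/2)<s<\nu$. Let $\epsilon=0$ and measure the residual in $\mathbb Y=L^2$.

The set of $u\in H^s$ with residual at most $\delta$ is unbounded in $H^s$, so (C2) occurs. The relaxed posterior nevertheless finds the solution in $H^s$ whenever there is one.

**Proposition 3.2.** *Let $2\le p<\infty$, let $W_p$ refer to the $H^s$ norm, and let $\Pi^y$ be the point mass at $\mathcal L^{-1}y$.*

1. *If $\mathcal L^{-1}y\in H^s$, then $W_p(\Pi_\delta^y,\Pi^y)\to0$ as $\delta\downarrow0$. For every other $y\in L^2$, the measures $\Pi^y_\delta$ have no weak limit on $H^s$.*
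2. *As $\delta\downarrow0$,*

$$
\Big(\int W_p(\Pi^y_\delta,\Pi^y)^p\,P_Y(dy)\Big)^{1/p}\asymp\delta^{(\nu-s)/(\nu-2)} .
$$

### 3.3 Related Work

Tarieladze and Vakhania (2007) construct Gaussian conditional distributions along bounded operators between Banach spaces, and Travelletti and Ginsbourger (2022) make the series for their moments explicit. The closest result is that of Steinwart (2024). He treats arbitrary jointly Gaussian pairs and shows that, for almost every $y$, the posterior is the weak limit of exact posteriors along nested finite-dimensional observations. Winkle et al. (2025) give rates for such finite-dimensional approximations. We take the series formulas from this line of work, which does not consider (1.1). LaGatta (2010) proves that a continuous version of the posterior exists exactly when the mean operator is bounded. In that case (1.1) is immediate.

Matsumoto and Sullivan (2023) derive the law of $\mathcal Lf$ for closed operators, under moment and density conditions. For priors in separable spaces, Proposition 4.1 needs none of these hypotheses. Karvonen and Sørensen (2026) study when paths lie in an RKBS.

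Relaxed conditioning is used by Cockayne et al. (2019), whose analysis assumes continuity of the conditional distributions. Chen et al. (2024) prove an averaged small-noise limit for finitely many nonlinear observations. A quadratic penalty in a Hilbert norm gives a Gaussian posterior with a Tikhonov mean, a case covered by classical regularization theory.

Ball averages of general functions converge for Gaussian measures on Hilbert space with rapidly decaying eigenvalues (Tišer, 1988). They can fail to recover indicator functions even under polynomial decay (Preiss et al., 2021). The preprints arXiv:2612.15441 and arXiv:2612.20851 continue this study, the latter with counterexamples under renorming. Theorem 2 gives a failure for a function that is *linear*. Small-ball limits at Cameron–Martin points have been studied as approximate limits (Bogachev, 1998, Section 4.7; Hargé, 2004), and we do not claim the qualitative content of Theorem 1(b) as new. In infinite dimensions those points form a null set. To our knowledge, parts (a) and (c), which cover typical data, are new.

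## 4 Gaussian Process Inference with Function-Valued Observations

We keep the hypothesis of Pförtner et al. on the prior and weaken the one on the operator.

**Assumption 1.** *The process $f\sim\mathcal{GP}(m,k)$ is a Gaussian random variable in a separable RKBS $\mathbb B$, defined on a complete probability space. Its paths lie in a Borel linear subspace $\mathbb V\subset\mathbb B$. The map $\mathcal L:\mathbb V\to\mathbb Y$ into a separable Banach space is linear, and it is bounded on some Borel set $A\subset\mathbb V$ with $P(f\in A)>0$. The noise $\epsilon\sim\mathcal N(\mu,\Sigma)$ takes values in $\mathbb Y$, is independent of $f$, and may vanish. We set $Y=\mathcal Lf+\epsilon$.*

This covers bounded operators on $\mathbb B$. It covers bounded operators on a nonseparable Hölder space $\mathbb V$ inside $\mathbb B=C(\overline D)$, because Hölder balls are closed in $\mathbb B$. It also covers closed operators defined on the paths, because graph-norm balls are Borel by the Lusin–Souslin theorem.

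The boundedness condition cannot be weakened. Any map that is measurable for the completed law of $f$ is bounded on some Borel set of positive probability.

**Proposition 4.1.** *Under Assumption 1, $m\in\mathbb V$ and $\mathbb H_k\subset\mathbb V$. The pair $(f,Y)$ is jointly Gaussian, and $\bar y:=\mathbb EY=\mathcal Lm+\mu$. For $\ell,\ell'\in\mathbb Y'$, the function $v_\ell(x):=\ell(\mathcal L[k(x,\cdot)])$ belongs to $\mathbb H_k$, and*

$$
\operatorname{Cov}(f(x),\ell(Y))=v_\ell(x),\qquad \operatorname{Cov}(\ell'(Y),\ell(Y))=\ell'(\mathcal Lv_\ell+\Sigma\ell).
$$

The inverse Gram matrix of the finite-dimensional theorem is now replaced by an orthonormalization.

**Notation 1.** By Gram–Schmidt, choose $\ell_1,\ell_2,\ldots\in\mathbb Y'$ such that the variables $\xi_i=\ell_i(Y-\bar y)$ form an orthonormal basis of the $L^2$-closure of $\{\ell(Y-\bar y):\ell\in\mathbb Y'\}$. If this basis is finite, all sums below terminate. Put

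$$
v_i=v_{\ell_i},\qquad e_i=\mathcal Lv_i+\Sigma\ell_i,\qquad a_i(y)=\ell_i(y-\bar y),\qquad m_n^y=m+\sum_{i\le n}a_i(y)v_i .
$$

The set $\mathbb A$ of *admissible data* consists of all $y$ such that $\sum_ia_i(y)e_i=y-\bar y$ in $\mathbb Y$ and $m^y:=\lim_nm_n^y$ exists in $\mathbb B$. Fix $p\in[2,\infty)$ and set

$$
\Lambda_n=\sup_{\|z\|\le1}\Big\|\sum_{i\le n}\ell_i(z)v_i\Big\|,\qquad \tau_n=\Big(\mathbb E\Big\|\sum_{i>n}\xi_iv_i\Big\|^p\Big)^{1/p}.
$$

If $\mathbb Y$ is a Hilbert space, let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance operator of $Y$, with orthonormal eigenvectors $\varphi_i$. The *spectral choice* is $\ell_i=\lambda_i^{-1/2}\langle\varphi_i,\cdot\rangle$. With this choice, admissibility is a Picard condition: $y$ lies in the support of $P_Y$ and the series for $m^y$ converges.

**Theorem 1.** *Let Assumption 1 hold. Then $P_Y(\mathbb A)=1$, $\tau_n\to0$, and the Gaussian measures*

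$$
\Pi^y=\mathcal{GP}\Big(m^y,\ k-\sum_iv_i\otimes v_i\Big),\qquad y\in\mathbb A,
$$

*on $\mathbb B$ form a regular conditional distribution of $f$ given $Y$. Define*

$$
\operatorname{err}_\delta(y)=W_p\big(\operatorname{Law}(f\mid\|Y-y\|\le\delta),\ \Pi^y\big).
$$

*The following bounds hold for all $\delta>0$ and $n\ge0$.*

**(a)** *In mean over the data,*

$$
\Big(\int\operatorname{err}_\delta(y)^p\,P_Y(dy)\Big)^{1/p}\le\Lambda_n\delta+\sqrt2\,\tau_n .
$$

**(b)** *For every $y\in\mathbb A$ with $a(y)\in\ell^2$,*

$$
\operatorname{err}_\delta(y)\le\Lambda_n\delta+(1+|a(y)|)\,\tau_n .
$$

*This includes every $y=\bar y+\mathcal Lh$ with $h\in\mathbb H_k$, for which $|a(y)|\le\|h\|_{\mathbb H_k}$.*

**(c)** *If $\mathbb Y$ is a Hilbert space and the spectral choice is made, then for every $y\in\mathbb A$,*

$$
\operatorname{err}_\delta(y)\le\Lambda_n\delta+\tau_n+\sup_{j\ge n}\|m^y-m^y_j\| .
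$$

*In each case the left-hand side tends to zero as $\delta\downarrow0$.*

Given joint Gaussianity, the description of $\Pi^y$ is the known one from Section 3.3. What the theorem adds is its identification with (1.1).

**Remark 4.2 (Finitely many observations).** Let $\mathbb Y=\mathbb R^N$, and let $G=\mathcal Lk\mathcal L'+\Sigma$ be the covariance matrix of $Y$. The spectral choice gives $\sum_i\ell_i\ell_i^\top=G^\dagger$, so $\Pi^y$ has mean and covariance

$$
m(x)+\mathcal L[k(x,\cdot)]^\top G^\dagger(y-\bar y),\qquad k(x,x')-\mathcal L[k(x,\cdot)]^\top G^\dagger\mathcal L[k(x',\cdot)].
$$

Here $\mathbb A$ is the whole support of $P_Y$, outside of which a conditional law is a matter of convention. This recovers Theorem 1 of Pförtner et al.

The limit does not depend on how the constraint is relaxed.

**Corollary 1.** *Let Assumption 1 hold, and let $(w_j)$ be of one of the following forms.*

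1. *$w_j(z)=\exp(-\beta_j\|z\|^2)$ with $0<\beta_j\to\infty$.*
2. *$w_j$ is the indicator of a closed, convex, symmetric neighborhood $K_j$ of $0$, and no sequence $z_j\in K_j$ has a nonzero accumulation point.*

*Then $\int W_p(\Pi^y_{w_j},\Pi^y)^p\,P_Y(dy)\to0$. In the first case, $W_p(\Pi^y_{w_j},\Pi^y)\to0$ also holds for every $y$ covered by Theorem 1(b) or (c).*

For general norms, convergence in mean cannot be improved to almost sure convergence.

**Theorem 2.** *There is a centered GP $f$ in $\mathbb B=C[0,2]$ with the following property. Let $Y=f|_{[0,1]}$, and give $\mathbb Y=C[0,1]$ the supremum norm. For $P_Y$-almost every $y$ there are $\delta_j\to0$ such that $(\Pi^y_{\delta_j})_j$ has no weakly convergent subsequence.*

## 5 Conclusion

The GP posterior given an entire linear PDE can be obtained from elementary conditional probabilities, even when it depends discontinuously on the data. Residual bounds, quadratic penalties and collocation with tolerances all lead to it. The norm on the residual affects the mode of convergence. Hilbert norms give convergence for every admissible datum, whereas the supremum norm guarantees it only in mean and for smooth data.

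We do not know which non-Hilbert norms give almost sure convergence for all priors. Nonlinear equations also remain open, since their relaxed likelihoods are generally not log-concave.

## Appendix A. Proofs for Section 3

**Proof of Proposition 3.2.** Use the norm $\|u\|_{H^s}^2=\sum_i\eta_i^s\langle u,\varphi_i\rangle^2$. Put $\alpha=(\nu-2)/d+\frac12$ and $\beta=(\nu-s)/d+\frac12$, so that $\alpha>\beta>\frac12$. For the spectral choice, $\lambda_i\asymp i^{-2\alpha}$, and the vectors $v_i=\eta_i^{-(\nu+d/2)/2}\varphi_i$ are orthogonal in $H^s$ with $\|v_i\|\asymp i^{-\beta}$.

Since $a_i(y)v_i=\eta_i^{-1}\langle y,\varphi_i\rangle\varphi_i$, we have $\mathbb A=\mathcal L(H^s)$ and $m^y=\mathcal L^{-1}y$. The posterior covariance vanishes. Theorem 1(c) now gives the convergence in part 1. Conversely, a weak limit is concentrated on each closed set $\{u\in H^s:\|\mathcal Lu-y\|\le\delta\}$, which forces $y\in\mathcal L(H^s)$.

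*Upper bound.* We have $\Lambda_n\asymp n^{\alpha-\beta}$ and, by (G1), $\tau_n\asymp n^{1/2-\beta}$. Let $\sigma_n=\sum_{i>n}\lambda_i$, and choose $n\asymp\delta^{-1/(\alpha-1/2)}$ with $n\lambda_n+8\sigma_n\le\delta^2$. Theorem 1(a) gives a bound of order $n^{1/2-\beta}\asymp\delta^{(\nu-s)/(\nu-2)}$.

*Lower bound.* Write $a_i=a_i(y)$ and suppose that

$$
\sum_{i\le n}a_i^2\le2n,\qquad\sum_{i>n}\lambda_ia_i^2\le2\sigma_n.\tag{A.1}
$$

We have $\|Y-y\|\le\delta$ whenever $|\xi_i-a_i|\le(\lambda_n/\lambda_i)^{1/2}$ for all $i\le n$ and $\sum_{i>n}\lambda_i\xi_i^2\le2\sigma_n$. By independence, Markov's inequality and $n!\ge(n/e)^n$,

$$
P(\|Y-y\|\le\delta)\ge\frac12\prod_{i\le n}\Big(\frac{2\lambda_n}{\pi\lambda_i}\Big)^{1/2}e^{-a_i^2-1}\ge e^{-Cn},
$$

where the integer $C$ depends on neither $y$ nor $\delta$.

Let $N=16Cn$, and let $t$ be the mean of $\xi_{\le N}$ given $\|Y-y\|\le\delta$. Jensen's inequality gives

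$$
e^{|t|^2}\le\mathbb E\big[e^{\langle t,\xi_{\le N}\rangle}\,\big|\,\|Y-y\|\le\delta\big]\le e^{Cn+|t|^2/2},
$$

so $|t|^2\le N/8$. If also $|a_{\le N}|^2\ge N/2$, then $|a_{\le N}-t|\ge\sqrt{N/8}$. The distance $W_p$ dominates the distance between the means, so

$$
\operatorname{err}_\delta(y)\ge\sqrt{N/8}\ \min_{i\le N}\|v_i\|\gtrsim n^{1/2-\beta}.
$$

Under $P_Y$ the $a_i$ are independent standard normal variables. The second condition in (A.1) has probability at least $1/2$, and the other two conditions have probability tending to one. For small $\delta$, the lower bound therefore holds with probability at least $1/4$. ∎

## Appendix B. Proofs for Section 4

The argument has five steps.

1. We show that $\mathcal L$ is measurable, and split $f$ into a function of $Y$ and an independent remainder (B.1).
2. We bound the error of every relaxed posterior in the convex order (B.2).
3. For Hilbert norms, we compute the relaxed posterior mean (B.3).
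4. We control finitely many coordinates by the tolerance, and the others by steps 2 and 3 (B.4).
5. We construct the counterexample (B.5).

### B.1 Measurability and Decomposition

The first lemma is a Gaussian analogue of Ostrowski's theorem on additive functions. It is related to Talagrand's (1987) theorem that a law of large numbers in norm forces weak measurability.

**Lemma B.1.** *Let $\gamma$ be a centered Gaussian measure on $\mathbb B$ with $\gamma(\mathbb V)=1$. Let $l:\mathbb V\to\mathbb R$ be linear, with $|l|\le C$ on a Borel set $A\subset\mathbb V$ of positive measure. Then $l$ is measurable for the completion of $\gamma$.*

**Proof.** For rational $\alpha$, let $E_\alpha^-,E_\alpha^+\subset\mathbb V$ be Borel supersets of $\{l<\alpha\}$ and $\{l>\alpha\}$ of minimal measure. Every Borel subset of $E^-_\alpha$ of positive measure meets $\{l<\alpha\}$, and likewise for $E_\alpha^+$.

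Suppose that $E=E^-_\alpha\cap E^+_\beta$ has measure $2c>0$ for some $\alpha<\beta$. Let $g_1,\dots,g_N$ be independent with law $\gamma$. Then $S=N^{-1/2}\sum_ig_i$ also has law $\gamma$. By the law of large numbers, for large $N$ there is positive probability that $S\in A$ and at least $cN$ of the $g_i$ lie in $E$.

By Fubini's theorem, there are an index set $I$ with $|I|\ge cN$ and fixed values $g_i\in\mathbb V$ for $i\notin I$ such that

$$
\{(g_i)_{i\in I}\in E^I:S\in A\}
$$

has positive measure. Choose coordinates one at a time, always keeping a section of positive measure. This yields a point of the set with all coordinates in $\{l<\alpha\}$, and another with all coordinates in $\{l>\beta\}$. Comparing $l(S)$ at these two points gives $2C\ge c\sqrt N(\beta-\alpha)$, which is false for large $N$.

Hence all the sets $E^-_\alpha\cap E^+_\beta$ with $\alpha<\beta$ are null. Outside their union, $l(x)=\inf\{\alpha\in\mathbb Q:x\in E_\alpha^-\}$, which is a Borel function of $x$. ∎

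**Proof of Proposition 4.1.** The variables $f$ and $2m-f$ have the same law, so both lie in $\mathbb V$ almost surely. Thus $m\in\mathbb V$. Put $g=f-m$. For $h\in\mathbb H_k$, (G2) shows that $g+h\in\mathbb V$ almost surely, so $h\in\mathbb V$.

For $\ell\in\mathbb Y'$, Lemma B.1 applies to $l=\ell\circ\mathcal L$ and the set $A-m$. By (G3), $l(g)\in\mathcal G(g)$. Since $\mathbb Y$ is separable, $\mathcal Lg$ is a random variable, and it is centered and jointly Gaussian with $g$.

Let $l_j$ be as in (G3), and let $h=\mathbb E[\eta g]$ with $\eta\in\mathcal G(g)$. By (G2), $l_j\to l$ almost surely at both $g$ and $g+h$. Subtracting gives

$$
\ell(\mathcal Lh)=\lim_jl_j(h)=\lim_j\mathbb E[\eta\,l_j(g)]=\mathbb E[\eta\,\ell(\mathcal Lg)].\tag{B.1}
$$

Taking $\eta=g(x)$ gives the first covariance formula and shows that $v_\ell=\mathbb E[\ell(\mathcal Lg)\,g]\in\mathbb H_k$. Applying (B.1) to $\ell'$ and $h=v_\ell$, and adding the independent noise, gives the second. ∎

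The next lemma is the known series representation. We include its short proof.

**Lemma B.2.** *Almost surely and in $L^p$,*

$$
Y=\bar y+\sum_i\xi_ie_i,\qquad f=m+\sum_i\xi_iv_i+r,
$$

*where $r$ is centered Gaussian in $\mathbb B$, is independent of $Y$, and has covariance function $k-\sum_iv_i\otimes v_i$. Moreover, $\mathbb A$ is contained in the support of $P_Y$.*

**Proof.** The $\xi_i$ are independent standard normal variables. By Proposition 4.1, $e_i=\mathbb E[\xi_iY]$ and $v_i=\mathbb E[\xi_if]$. The partial sums are therefore the conditional expectations of $Y-\bar y$ and $f-m$ given $\xi_{\le n}$. They converge almost surely and in $L^p$ (Hytönen et al., 2016, Theorem 3.3.2).

The first limit is $Y-\bar y$, because every $\ell(Y-\bar y)$ lies in the closed span of the $\xi_i$. The remainder $r$ is jointly Gaussian with the $\xi_i$ and uncorrelated with them. This gives its independence and its covariance.

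Finally, the $n$-th partial sum of the first series has full support in $\operatorname{span}(e_1,\dots,e_n)$, and the independent tail tends to zero in probability. So the support of $P_Y$ contains $\bar y+\overline{\operatorname{span}}\{e_i\}$, and hence $\mathbb A$. ∎

### B.2 Convex Domination

In this subsection, $\Phi$ denotes any nonnegative convex function of polynomial growth.

**Lemma B.3.** *Let $w:\mathbb R^d\to[0,1]$ be even and log-concave with positive integral, and let $g\sim\gamma_d$. For $a\in\mathbb R^d$, let $\pi_a(dx)\propto w(x-a)\,\gamma_d(dx)$, and let $t(a)$ be the mean of $\pi_a$. Then*

1. $\int\Phi(x-t(a))\,\pi_a(dx)\le\mathbb E\Phi(g)$,
2. $|t(a)-a|\le|a|$,
3. $\iint\Phi(x-a)\,\pi_a(dx)\,\gamma_d(da)\le\mathbb E\Phi(\sqrt2\,g)$.

The constant $\sqrt2$ is attained for $w\equiv1$.

**Proof.** Part 1 is Theorem 2.1. Applied to squares of linear functionals, it gives $0\preceq\operatorname{Cov}(\pi_a)\preceq I$.

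Under $\pi_a$, the variable $z=x-a$ has density proportional to $w(z)e^{-|z|^2/2-\langle a,z\rangle}$. Its mean $b(a)=t(a)-a$ is therefore smooth, with $Db(a)=-\operatorname{Cov}(\pi_a)$. Thus $b$ is 1-Lipschitz. It is also odd, because $w$ is even. This proves part 2 and shows that $\mathbb E\,b(g)=0$.

Next we claim that

$$
\mathbb E\Phi(b(g))\le\mathbb E\Phi(g).\tag{B.2}
$$

This follows from a known martingale construction (compare Eldan, 2020, Section 2.3). Let $X,X'$ be independent standard Brownian motions in $\mathbb R^d$. The Clark–Ocone formula gives $b(X_1)=\int_0^1\Gamma_s\,dX_s$, where $\Gamma_s=\mathbb E[Db(X_1)\mid X_s]$ is symmetric and has norm at most one. Put $U=\int_0^1(I-\Gamma_s^2)^{1/2}\,dX'_s$. By Lévy's characterization of Brownian motion, $b(X_1)+U\sim\gamma_d$. Since $\mathbb E[U\mid X]=0$, Jensen's inequality gives (B.2).

Let $g'$ be an independent copy of $g$. Apply part 1 to $\Phi(\cdot+b(a))$, and then (B.2) to $\Phi(g'+\cdot)$. This yields

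$$
\iint\Phi(x-a)\,\pi_a(dx)\,\gamma_d(da)\le\mathbb E\Phi(g'+b(g))\le\mathbb E\Phi(g'+g),
$$

which is part 3. ∎

**Lemma B.4.** *Let $w$ be a tolerance. For $y\in\mathbb A$, put $t_i(y)=\mathbb E^y_w\xi_i$. For every $N$ and every $\Phi$ on $\mathbb R^N$,*

1. $\mathbb E^y_w\Phi(\xi_{\le N}-t_{\le N}(y))\le\mathbb E\Phi(\xi_{\le N})$,
2. $|t(y)-a(y)|\le|a(y)|$,
3. $\int\mathbb E^y_w\Phi(\xi_{\le N}-a_{\le N}(y))\,P_Y(dy)\le\mathbb E\Phi(\sqrt2\,\xi_{\le N})$.

**Proof.** For $c>0$, put $w_c(z)=\sup_{z'}w(z')e^{-c\|z-z'\|}$. Then $-\log w_c$ is the infimal convolution of $-\log w$ with $c\|\cdot\|$. Hence $w_c$ is even, log-concave, positive and continuous. It decreases pointwise to $w$ as $c\to\infty$, by upper semicontinuity.

For $d\ge N$, apply Lemma B.3 to the weight $x\mapsto w_c(\sum_{i\le d}x_ie_i)$ and the point $a_{\le d}(y)$. Under $P_Y$, this point has law $\gamma_d$.

For $y\in\mathbb A$, Lemma B.2 shows that, almost surely,

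$$
\lim_{c\to\infty}\lim_{d\to\infty}w_c\Big(\sum_{i\le d}(\xi_i-a_i(y))e_i\Big)=w(Y-y).
$$

The weights are bounded by one, and $\mathbb E\,w(Y-y)>0$. By dominated convergence, the reweighted expectation of any integrable random variable converges to its expectation under $P_w^y$. In particular, each coordinate of the mean converges to $t_i(y)$. All three inequalities now pass to the limit by Fatou's lemma. ∎

### B.3 The Relaxed Mean for Hilbert Norms

For a Hilbert norm, the relaxed posterior mean applies a monotone spectral filter to the data.

**Lemma B.5.** *Let $\mathbb Y$ be a Hilbert space with the spectral choice. Let $w(z)=F(\|z\|^2)$ be a tolerance with $F$ nonincreasing, and let $y\in\mathbb A$. Then*

$$
a_i(y)-t_i(y)=\theta_i\,a_i(y),\qquad\text{where}\quad0\le\theta_1\le\theta_2\le\dots\le1 .
$$

**Proof.** Let $\chi$ be a chi-squared variable with two degrees of freedom, independent of everything else. For standard normal $\xi$, real $a$ and bounded Borel $\Psi$,

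$$
\mathbb E\big[(a-\xi)\,\Psi((\xi-a)^2)\big]=a\,\mathbb E\,\Psi\big((\xi-a)^2+\chi\big).\tag{B.3}
$$

This identity is classical in shrinkage estimation (Judge and Bock, 1978). To check it, take $\Psi(u)=e^{-su}$ with $s\ge0$. Both sides then equal $a(1+2s)^{-1}\mathbb Ee^{-s(\xi-a)^2}$, and Laplace transforms determine finite signed measures on $[0,\infty)$.

Since $e_i=\lambda_i^{1/2}\varphi_i$, we have $Q:=\|Y-y\|^2=\sum_j\lambda_j(\xi_j-a_j(y))^2$. Apply (B.3) conditionally on $(\xi_j)_{j\ne i}$. This gives the stated identity with

$$
\theta_i=\frac{\mathbb E\,F(Q+\lambda_i\chi)}{\mathbb E\,F(Q)} .
$$

These numbers lie in $[0,1]$ and are nondecreasing in $i$, because $F$ and $(\lambda_i)$ are nonincreasing. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Lemma B.2 gives the opening assertions, with $\Pi^y$ the law of $m^y+r$.

Let $w$ be any tolerance and let $y\in\mathbb A$. Abbreviate $a_i=a_i(y)$ and $t_i=t_i(y)$. The density of $P^y_w$ is a function of $Y$, so $r$ has the same law under $P_w^y$ as under $P$. Hence $(f,\,m^y+r)$ is a coupling of $\Pi_w^y$ and $\Pi^y$ under $P^y_w$. Its two components differ by $\sum_i(\xi_i-a_i)v_i$. Splitting this series gives

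$$
W_p(\Pi^y_w,\Pi^y)\le\underbrace{\Big\|\sum_{i\le n}\ell_i(Y-y)v_i\Big\|_{L^p(P^y_w)}}_{=:H_n(w,y)}+\underbrace{\Big\|\sum_{i>n}(\xi_i-a_i)v_i\Big\|_{L^p(P^y_w)}}_{=:T_n(w,y)}.\tag{B.4}
$$

For the ball of radius $\delta$ we have $H_n\le\Lambda_n\delta$. It remains to bound $T_n$ independently of the tolerance.

*(a)* Apply Lemma B.4(3) to $\Phi(x)=\|\sum_{n<i\le N}x_iv_i\|^p$ and let $N\to\infty$. Fatou's lemma gives

$$
\|T_n(w,\cdot)\|_{L^p(P_Y)}\le\sqrt2\,\tau_n.\tag{B.5}
$$

*(b)* Lemma B.4(1) with the same $\Phi$, the triangle inequality and Fatou's lemma give

$$
T_n(w,y)\le\tau_n+\liminf_{N\to\infty}\Big\|\sum_{n<i\le N}(a_i-t_i)v_i\Big\|.\tag{B.6}
$$

For $l$ in the unit ball of $\mathbb B'$, we have $\sum_{i>n}l(v_i)^2=\mathbb E\,l(\sum_{i>n}\xi_iv_i)^2\le\tau_n^2$. By the Cauchy–Schwarz inequality,

$$
\Big\|\sum_{n<i\le N}b_iv_i\Big\|\le|b|\,\tau_n\qquad\text{for all }b\in\ell^2.\tag{B.7}
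$$

Together with (B.6) and Lemma B.4(2), this gives $T_n\le(1+|a|)\tau_n$.

Now let $y=\bar y+\mathcal Lh$, where $h=\mathbb E[\eta(f-m)]$ as in (G2). By (B.1), the independence of the noise and Lemma B.2,

$$
\mathcal Lh=\mathbb E[\eta(Y-\bar y)]=\sum_i\mathbb E[\eta\xi_i]\,e_i,\qquad a_i=\mathbb E[\eta\xi_i].
$$

Bessel's inequality gives $|a|\le\|h\|_{\mathbb H_k}$. The series $\sum_ia_iv_i$ converges by (B.7), so $y\in\mathbb A$.

*(c)* Let $w$ be as in Lemma B.5. Summation by parts gives

$$
\sum_{n<i\le N}(a_i-t_i)v_i=\theta_{n+1}(m_N^y-m_n^y)+\sum_{n<j<N}(\theta_{j+1}-\theta_j)(m^y_N-m_j^y).
$$

The coefficients are nonnegative and sum to $\theta_N\le1$. Since $m_N^y\to m^y$, the last term of (B.6) is at most $\sup_{j\ge n}\|m^y-m_j^y\|$.

In all three cases, convergence follows by letting first $\delta\downarrow0$ and then $n\to\infty$. ∎

**Proof of Corollary 1.** By (B.4) and the bounds on $T_n$, it suffices to show that $H_n(w_j,\cdot)\to0$ for each fixed $n$, in $L^p(P_Y)$ or pointwise as required.

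*Penalties.* Put $\rho_j(y)=\mathbb E^y_{w_j}\|Y-y\|^p$, so that $H_n^p\le\Lambda_n^p\rho_j$. For $y\in\mathbb A$ and every $c>0$,

$$
\rho_j(y)\le(2c)^p+e^{-3\beta_jc^2}\,\frac{\mathbb E\|Y-y\|^p}{P(\|Y-y\|\le c)} .
$$

Hence $\rho_j(y)\to0$. An increasing and a decreasing function of $\|Y-y\|$ are negatively correlated, so $\rho_j(y)\le\mathbb E\|Y-y\|^p$. This bound is $P_Y$-integrable, and dominated convergence applies.

*Convex sets.* Let $Z_j$ denote $Y-y$ under the measure $P_Y(dy)\,P^y_{w_j}(d\omega)$. Then $Z_j\in K_j$ and $Z_j=\sum_i\ell_i(Z_j)e_i$ almost surely. As in (B.5), Lemma B.4(3) gives, for every $i$ and $N\ge0$,

$$
\|\ell_i(Z_j)\|_{L^{2p}}\le\sqrt2\,\|\xi_i\|_{L^{2p}},\qquad\mathbb E\Big\|\sum_{i>N}\ell_i(Z_j)e_i\Big\|\le\sqrt2\,\mathbb E\Big\|\sum_{i>N}\xi_ie_i\Big\|.\tag{B.8}
$$

Fix $i$ and set $z_j=\mathbb E[Z_j\operatorname{sign}\ell_i(Z_j)]$. This point lies in $K_j$, since $K_j$ is closed, convex and symmetric.

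By (B.8), the sequence $(z_j)$ is bounded, and its distance from $\operatorname{span}(e_1,\dots,e_N)$ tends to zero as $N\to\infty$, uniformly in $j$. It is therefore relatively compact, and the hypothesis forces $z_j\to0$. Thus $\mathbb E|\ell_i(Z_j)|=\ell_i(z_j)\to0$. The first bound in (B.8) upgrades this to convergence in $L^p$. Summing over $i\le n$ completes the proof. ∎

### B.5 Proof of Theorem 2

We first build a norm whose balls of different radii effectively observe different linear functionals. One block of auxiliary coordinates has almost constant length. A second block weights the remaining coordinates by a volume. Together they make the radius select one face of the ball.

**Lemma B.6.** *For every $R>1$ there are a dimension $d$, a norm $q$ on $\mathbb R^d$ and a finite set $S\subset(0,\infty)$ with the following property. Let $g\sim\gamma_d$, and let $t(a,\delta)$ be the mean of the first coordinate of $g$ given $q(g-a)\le\delta$. Then*

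$$
\gamma_d\big\{a:\max_{\delta\in S}|t(a,\delta)|>R\big\}>1-1/R .
$$

**Proof.** Take positive integers $J,M,N$, a number $K>0$, and angles $0<\vartheta_0<\dots<\vartheta_J<\pi/2$. For $s=(s_0,\dots,s_J)\in\mathbb R^{J+1}$, $x\in\mathbb R^M$ and $x'\in\mathbb R^N$, define

$$
q(s,x,x')=\max_{0\le i\le J}\bigg[\Big(\frac{|x|\cos\vartheta_i}{\sqrt{2M}}+K|x'|\sin\vartheta_i\Big)^2+\frac{\tan^2\vartheta_i}{N}(s_0+s_i)^2\bigg]^{1/2}.
$$

This is a maximum of seminorms that vanishes only at the origin, so it is a norm. Put $\delta_j=1/\cos\vartheta_j$ and $S=\{\delta_1,\dots,\delta_J\}$.

Write $g=(s,x,x')$ and $a=(b,c,c')$. We realize all six vectors as initial segments of independent standard normal sequences, and take expectations over $g$ only. Fix $j\ge1$. We compute three successive limits of $t(a,\delta_j)$, each valid for almost every $a$.

*Step 1: $M\to\infty$.* Almost surely, $|x-c|/\sqrt{2M}\to1$. Define

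$$
\kappa(s)=\min_{0\le i\le J}\frac{\big(\delta_j^2-N^{-1}(s_0+s_i)^2\tan^2\vartheta_i\big)_+^{1/2}-\cos\vartheta_i}{\sin\vartheta_i}.
$$

The indicator of $\{q(g-a)\le\delta_j\}$ converges almost surely to that of $\{K|x'-c'|\le\kappa(s-b)\}$, since equality in the latter condition has probability zero.

At $s=0$, the $i$-th term of the minimum equals

$$
\tan\vartheta_j+\frac{1-\cos(\vartheta_i-\vartheta_j)}{\sin\vartheta_i\cos\vartheta_j}.
$$

The minimum there is attained only at $i=j$, and $\kappa\le\kappa(0)=\tan\vartheta_j$. Since $\kappa$ is continuous and $\kappa(0)>0$, the limiting event has positive probability. Thus $t(a,\delta_j)$ converges to the mean of $s_0$ given that event.

*Step 2: $K\to\infty$.* For $u\le\kappa(0)$, the quantity $K^NP(K|x'-c'|\le u)$ converges boundedly to $u_+^N$ times a positive constant independent of $u$. The conditional mean therefore tends to

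$$
\frac{\mathbb E[s_0\,\kappa(s-b)_+^N]}{\mathbb E[\kappa(s-b)_+^N]}.
$$

*Step 3: $N\to\infty$.* For fixed $s$ and large $N$, the minimum is attained at $i=j$, and

$$
\frac{\kappa(s)}{\kappa(0)}=1-\frac{(s_0+s_j)^2}{2N}+O(N^{-2}).
$$

Hence $(\kappa(s)_+/\kappa(0))^N$ tends to $e^{-(s_0+s_j)^2/2}$, and it is bounded by one. By dominated convergence, the conditional mean tends to

$$
\frac{\mathbb E\big[s_0\,e^{-(s_0+s_j-b_0-b_j)^2/2}\big]}{\mathbb E\big[e^{-(s_0+s_j-b_0-b_j)^2/2}\big]}=\frac{b_0+b_j}{3}.
$$

Choose $J$ so large that $\max_{1\le j\le J}|b_0+b_j|/3>R$ with probability greater than $1-1/R$. By Fatou's lemma, the same strict inequality holds for $\max_j|t(a,\delta_j)|$ once $N$, then $K$, then $M$ are chosen large enough. ∎

**Proof of Theorem 2.** For $j\ge1$, take $d_j,q_j,S_j,t_j$ from Lemma B.6 with $R=4^j$. Let $g_j\sim\gamma_{d_j}$ be independent, with first coordinates $\zeta_j$. Multiplying $q_j$ and $S_j$ by a common factor preserves the conclusion of the lemma. We may therefore assume that $\mathbb E\,q_j(g_j)\le2^{-j}$ and $\max S_j\le2^{-j}$.

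Then $g=(g_j)_j$ is a Gaussian random variable in the $c_0$-sum of the spaces $(\mathbb R^{d_j},q_j)$, whose norm is $\|z\|=\sup_jq_j(z_j)$. By the Banach–Mazur theorem, there is a linear isometry $\iota$ from this space into $C[0,1]$. Define

$$
\zeta=\sum_j2^{-j}\zeta_j,\qquad f(x)=(\iota g)(\min(x,1))+(x-1)_+\,\zeta,\qquad x\in[0,2].
$$

Then $Y=\iota g$ and $f(2)-f(1)=\zeta$.

Let $y=\iota a$, where $a=(a_j)_j$ is drawn from the law of $g$. Given $a$, the event $\{\|Y-y\|\le\delta\}$ is the intersection of the independent events $\{q_i(g_i-a_i)\le\delta\}$. Consequently,

$$
\mathbb E\big[\zeta\ \big|\ \|Y-y\|\le\delta\big]=\sum_i2^{-i}\,t_i(a_i,\delta).\tag{B.9}
$$

By Lemma B.3(1), the corresponding conditional variance is at most $\sum_i4^{-i}\le1$.

Let $\delta_j\in S_j$ be the smallest maximizer of $|t_j(a_j,\cdot)|$. At $\delta=\delta_j$, the $j$-th term of (B.9) exceeds $2^j$ in absolute value, except with probability at most $4^{-j}$.

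For each fixed $\delta$, Lemma B.3(3) gives $\mathbb E|t_i(a_i,\delta)|\le1+\sqrt2<3$. Since $\delta_j$ depends only on $a_j$, this bound also holds at $\delta=\delta_j$ when $i\ne j$. By Markov's inequality, the sum of the other terms exceeds $2^{j-1}$ in absolute value with probability at most $6\cdot2^{-j}$.

By the Borel–Cantelli lemma, for almost every $a$, the mean (B.9) at $\delta_j$ exceeds $2^{j-1}$ in absolute value for all large $j$. The variances stay bounded, so the laws of $f(2)-f(1)$ under $\Pi^y_{\delta_j}$ have no tight subsequence. Since $\delta_j\le2^{-j}$, the theorem follows. ∎
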